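# COMBINING PAIRWISE FINITE MEMORY TESTS WHEN THE OBSERVATIONS ARE DEPENDENT

Claude

*Autonomous unpublished manuscript*

Yakowitz showed that, for independent observations, M hypotheses can be tested by a finite automaton with one state per hypothesis, provided each pair can be tested with two states and arbitrarily small error. We ask what this count becomes for stationary ergodic observations. If each pair has an n-state randomized test with sufficiently small error, then n(M−1) states suffice for an accurate test of the whole family. This number is exact: for every tolerance on the pairwise errors, there are hidden Markov sources on which any smaller automaton errs about half the time or more. Thus two-state tests combine into 2M−2 states instead of M. If all the automata are deterministic, the exact number is n^{M(M−1)/2}. The extremal sources depend on the tolerance. For a single family whose pairs have n-state randomized tests at every tolerance, the worst case is shown to lie between (n−1)(M−1)+1 and n(M−1).

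**1. Introduction and preliminaries.** This paper continues the study of hypothesis testing by finite automata (FA's) in the framework of Hellman and Cover [7] and Yakowitz [14], but without independence of the observations. A *source* is the law of a stationary ergodic sequence $\{X_t\}$ with values in a measurable space $(\mathscr X,\mathscr A)$. Let $\mathscr P=\{P_k\}$ be a family of $M$ sources.

A *FA* consists of a finite state set $S$, an initial state $s(0)$, a label $d(s)$ for each state naming one of the hypotheses, and stochastic matrices $K_x$ on $S$ depending measurably on $x\in\mathscr X$. The state $s(t+1)$ is drawn from row $s(t)$ of $K_{X_t}$. Randomization is therefore allowed. The FA is *deterministic* if all entries of the $K_x$ are 0 or 1. For a word $w=x_1\cdots x_l$ we write $K_w=K_{x_1}\cdots K_{x_l}$.

DEFINITION. The *probability of error* of a FA is
$$\max_k\ \limsup_{T\to\infty}\ T^{-1}\sum_{t<T}P_k[d(s(t))\ne k].$$
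The family $\mathscr P$ is *$(n,\delta)$-separated* if each two of its members can be tested by a FA with at most $n$ states and probability of error less than $\delta$.

For $n,M\ge2$, let $\nu(n,M)$ be the least $N$ with the following property. For every $e>0$ there is a $\delta>0$ such that every $(n,\delta)$-separated family of $M$ sources can be tested with at most $N$ states and probability of error less than $e$. Define $\nu_{\rm iid}$ in the same way for i.i.d. sources. Define $\nu_{\det}$ by requiring both the pairwise tests and the joint test to be deterministic.

These numbers measure the memory needed to turn good pairwise tests into a good multiple test. We shall prove that
$$\nu_{\rm iid}(n,M)=M,\qquad \nu(n,M)=n(M-1),\qquad \nu_{\det}(n,M)=n^{M(M-1)/2}.\tag{1}$$
The first equality is a quantitative form of Yakowitz's theorem and is included for comparison. The second is our main result. Its upper bound is proved in Section 2 and its lower bound in Section 3. The third equality is proved in Section 5.

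The families giving the lower bounds in (1) depend on $\delta$. Section 4 concerns a single family. Call a family *solvable with $N$ states* if FA's of that size attain arbitrarily small error on it. If every pair is solvable with $n$ states, the family is solvable with $n(M-1)$, and it may require $(n-1)(M-1)+1$. We do not close this gap.

We now review earlier work. Hellman and Cover [7] found the least error of an $n$-state FA for two i.i.d. hypotheses. It is zero exactly when the likelihood ratio or its reciprocal is unbounded, and two states are then enough. Yakowitz [14], proving a conjecture of Sagalowicz [13], showed that $M$ states suffice when every pair satisfies this condition. His automaton moves between hypotheses on the evidence of single observations, and its analysis requires the trajectory to be a Markov chain. Hellman [6] compared deterministic and randomized rules for i.i.d. data. Later developments are surveyed in [3].

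For dependent data, Nobel [10] studies discernibility of ergodic processes without a memory constraint, and Kiefer and Sistla [8] distinguish hidden Markov chains by monitors that compute likelihoods. Bucklew and Ney [4] treat two Markov chains under a memory constraint, with a large deviation criterion. Managoli and Prabhakaran [9] study FA's for two hypotheses when an adversary chooses the law of each observation. I know of no earlier treatment of the cost of combining pairwise tests under dependence.

Dependence changes the answer because a FA may have to follow a long stretch of input without interruption in order to learn anything from it. Different pairwise tests may then be unable to share states. The main difficulty is to prove this for FA's whose transition probabilities can be arbitrarily small, since such machines can base their decisions on arbitrarily rare events.

**2. Combining pairwise tests.** Call a FA *restarting* if $K_x=hJ+(1-h)K'_x$ for some $h>0$, where the $K'_x$ are stochastic and $J$ sends every state to the initial state. Running such a FA from its last restart defines a stationary version of its trajectory, with which any other version merges at the next restart. The stationary version, together with the input, is a factor of the product of the source and an i.i.d. sequence. It is therefore ergodic.

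LEMMA 1. *If a FA has probability of error less than $e$, then so does some restarting FA with the same states.*

PROOF. Replace $K_x$ by $hJ+(1-h)K_x$. By stationarity of the source, the new error under $P_k$ is $\sum_t h(1-h)^tP_k[d(s(t))\neq k]$, where $s(t)$ is the original trajectory. The upper limit of these Abel means as $h\to0$ is at most that of the Cesàro means. ∎

The next lemma is known; see O'Cinneide [11]. Inequalities and absolute values for matrices are entrywise throughout.

LEMMA 2. *Let $A,A'$ be stochastic matrices of order $N$ with unique invariant laws $\pi,\pi'$. If $\kappa_-A\le A'\le\kappa_+A$ with $\kappa_->0$, then $\pi'\le(\kappa_+/\kappa_-)^{N-1}\pi$.*

PROOF. By the Markov chain tree theorem [2], $\pi(s)$ is proportional to the sum, over spanning trees directed toward $s$, of the product of the $N-1$ entries of $A$ on the tree. Compare the two sums term by term. ∎

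We shall join FA's by rare jumps. Let $F_a$ be finitely many restarting FA's with disjoint state sets $S_a$. For $b\ne a$, let $c_{ab}(s,x)$ be a bounded nonnegative measurable *weight* on $S_a\times\mathscr X$. Their *union* with small parameter $h$ has state set $\bigcup S_a$. From $s\in S_a$, on input $x$, it jumps to the initial state of $F_b$ with probability $hc_{ab}(s,x)$. If it does not jump, it moves as $F_a$ does.

Fix a source. Let $s^a(t)$ be the stationary version of $F_a$, let $\pi^a$ be its marginal law, and put $q_{ab}=Ec_{ab}(s^a(0),X_0)$. The following is a form of the averaging principle [5]. Balance equations for time averages are used similarly in [9].

LEMMA 3. *Suppose the continuous time chain with rates $q_{ab}$ has a unique invariant law $\alpha$. Then the trajectory of the union satisfies*
$$\lim_{h\to0}\limsup_{T\to\infty}\Big|T^{-1}\sum_{t<T}P[s(t)=s]-\alpha_a\pi^a(s)\Big|=0,\qquad s\in S_a.$$

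PROOF. Let $a(t)$ be the index of the component containing $s(t)$, and let $\bar c$ bound $\sum_bc_{ab}$. Drive the union, while it is in $S_a$, by the same randomization as $s^a$. For a function $\phi$ on $S_a\times\mathscr X$ with $|\phi|\le1$, put
$$\mu_t(a,\phi)=E[1\{a(t)=a\}\phi(s(t),X_t)],\qquad \bar\phi=E\phi(s^a(0),X_0).$$

A jump occurs within $W$ given steps with probability at most $\bar chW$. In the absence of a jump, a trajectory in $S_a$ merges with $s^a$ at the next restart. If $h_a$ is the restart probability of $F_a$, it follows that, for every $t$,
$$\Big|\frac1W\sum_{i<W}\mu_{t+i}(a,\phi)-\bar\phi\,\mu_t(a,1)\Big|\le2\bar chW+\frac2{h_aW}+E\Big|\frac1W\sum_{i<W}\phi(s^a(i),X_i)-\bar\phi\Big|.$$
With $W=\lceil h^{-1/2}\rceil$, the right side tends to zero with $h$, by the ergodic theorem.

Take any sequence along which $h\to0$, $hT\to\infty$, and the averages $T^{-1}\sum_{t<T}\mu_t(a,1)$ converge, say to $\alpha'_a$. Then the averages of $\mu_t(a,\phi)$ converge to $\alpha'_a\bar\phi$. Now
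$$\mu_{t+1}(a,1)-\mu_t(a,1)=h\sum_{b\neq a}[\mu_t(b,c_{ba})-\mu_t(a,c_{ab})].$$
Summing over $t<T$ and dividing by $hT$ gives, in the limit, $\sum_b(\alpha'_bq_{ba}-\alpha'_aq_{ab})=0$. Hence $\alpha'=\alpha$. Finally take $\phi$ to be the indicator of $s$. ∎

THEOREM 1. *Let $\mathscr P$ be an $(n,\delta)$-separated family of $M\ge2$ sources, where $0<\delta<\frac12$, and put $\beta=(\delta/(1-\delta))^{1/(M-1)}$. Some FA with at most $n(M-1)$ states has probability of error less than $\delta+2(M-2)\beta$.*

PROOF. We show by induction that each subfamily $I$ with $|I|\ge2$ has a test with at most $n(|I|-1)$ states and error less than $\delta+2(|I|-2)\beta$. By Lemma 1, all tests may be taken to be restarting. The case $|I|=2$ is the hypothesis.

Let $|I|\ge3$. Choose distinct $i,j\in I$ and a test $F$ for this pair. Let $p_k$ be the stationary probability, under $P_k$, that $F$ shows label $j$, and put $o_k=p_k/(1-p_k)\in[0,\infty]$. Then $o_i<\beta^{M-1}$ and $o_j>\beta^{-(M-1)}$.

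Between these two bounds lie $M-1$ disjoint intervals of the form $(\tau\beta,\tau/\beta)$. One of them contains no $o_k$ with $k\in I$. It divides $I$ into
$$I_0=\{k:o_k\le\tau\beta\}\ni i,\qquad I_1=\{k:o_k\ge\tau/\beta\}\ni j.$$

Suppose first that both parts have at least two members, and let $F_0,F_1$ be their tests. Form the union of $F,F_0,F_1$ with the following nonzero weights:

- $\tau$, from the states of $F$ labeled $i$ to $F_0$;
- $1$, from the states of $F$ labeled $j$ to $F_1$;
- $\beta\min(1,\tau)$, from every state of $F_0$ and $F_1$ to $F$.

Under $P_k$, the masses that $\alpha$ gives to $F,F_0,F_1$ are in the proportion
$$\beta\min(1,\tau)\ :\ \tau(1-p_k)\ :\ p_k.$$
Thus $F$ has mass at most $\beta$, and so does the test of the part not containing $k$. The number of states is at most $n+n(|I_0|-1)+n(|I_1|-1)=n(|I|-1)$.

Suppose next that $I_0=\{i\}$. We have $p_i<\beta^{M-1}$. For $k\in I_1$ we have $o_k\ge\beta^{M-3}$, and so $p_k\ge\beta^{M-3}/2$. Join $F$ to $F_1$ with weight 1 from the states labeled $j$, and with weight $\beta^{M-2}$ from every state of $F_1$ back to $F$. Then give all the states of $F$ the label $i$.

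The masses of $F$ and $F_1$ are in the proportion $\beta^{M-2}:p_k$. The wrong component therefore has mass at most $2\beta$ under every hypothesis in $I$. There are at most $n+n(|I|-2)$ states. The case $I_1=\{j\}$ is symmetric.

In each case Lemma 3 gives the required strict inequality for small $h$. ∎

For independent data the component $F$ is unnecessary, because a single observation can do its work.

PROPOSITION 1. *If the sources in Theorem 1 are i.i.d., some FA with $M$ states has probability of error less than $M\gamma$, where $\gamma=(\delta/(1-\delta))^{1/(2(n-1)(M-1))}$. Hence $\nu_{\rm iid}(n,M)=M$.*

PROOF. We construct a test with $|I|$ states and error less than $|I|\gamma$ for each subfamily $I$. A singleton needs one state.

Otherwise, take a restarting test for a pair $i,j\in I$, and perturb it slightly so that all its transition probabilities are positive. Apply Lemma 2 to its mean transition matrices under $P_i$ and $P_j$. The entries with the largest and smallest ratios give positive functions $f,f'$ on $\mathscr X$ for which the numbers $o_k=E_kf/E_kf'$ satisfy
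$$(o_j/o_i)^{n-1}>(1-\delta)/\delta.$$
That is, $o_j/o_i>\gamma^{-2(M-1)}$.

As before, some interval $(\tau\gamma,\tau/\gamma)$ divides $I$ into nonempty parts $I_0,I_1$. Join their tests with weight $f(x)$ from $F_0$ to $F_1$ and weight $\tau f'(x)$ back. The wrong component has limiting mass at most $\gamma$, and Lemma 3 completes the induction. Fewer than $M$ states cannot carry $M$ labels. ∎

**3. Sources for which every state is needed.** Put $m=M-1$ and number the hypotheses $0,1,\dots,m$. Let $G$ be the product of $m$ copies of the symmetric group on $\{1,\dots,n\}$, with products read from left to right. Its coordinates will be called *channels*. The alphabet $\Sigma$ consists of $G$ and $m$ markers $r_1,\dots,r_m$.

A *segment of size $L$* is a concatenation of $L$ independent items, each of which is empty with probability $\frac12$ and is otherwise a uniform letter of $G$. A *free word of size $L$* is
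$$w=r_1u_1\,r_2u_2\cdots r_mu_m\,z,$$
where the $u_j$ are independent segments of size $L$ and $z$ is an independent uniform letter of $G$.

Let $\sigma_g$ be the product of the $g$th coordinates of the letters of $G$ that follow $r_g$. The *pointer* $y_g$ is the image of 1 under $\sigma_g$. Because of the last letter, the pointers are independent, uniform, and independent of the segments. A *$k$-word* is a free word conditioned on $y=y^k$, where $y^k_g=2$ if $g=k$ and $y^k_g=1$ otherwise.

A deterministic FA with $n$ states can follow any one pointer. The markers are staggered to prevent several pointers from being compressed. With $n=2$ and one common marker, $\lceil\log_2M\rceil$ parities would determine $k$.

For the next two lemmas, fix a system $K=(K_x)_{x\in\Sigma}$ of stochastic matrices on a set $S$ of $N$ states. We use a matrix-valued Fourier expansion, a device familiar in the study of branching programs [12].

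Let $V\subset\mathbb R^n$ be the space of vectors with sum zero. Let $v_y$ be the orthogonal projection on $V$ of the $y$th unit vector, and $\rho(\sigma)$ the restriction to $V$ of the permutation matrix of $\sigma$. Then
$$n\,1\{\sigma\text{ sends }1\text{ to }y\}=1+n\langle v_1,\rho(\sigma)v_y\rangle.\tag{2}$$
For $U\subset\{1,\dots,m\}$, put $\rho_U(x)=\bigotimes_{g\in U}\rho(x_g)$, acting on a space $V_U$ of dimension $(n-1)^{|U|}$. These are irreducible, pairwise inequivalent orthogonal representations of $G$.

Let $B_U$ be the matrix with blocks
$$B_U(s,s')=\tfrac12\,1\{s=s'\}I+\frac1{2|G|}\sum_{x\in G}K_x(s,s')\rho_U(x).$$
For a segment $u$ of size $L$,
$$B_U^L(s,s')=E[K_u(s,s')\rho_U(u)].\tag{3}$$
On functions $f:S\to V_U$ with norm $\max_s\|f(s)\|$, the operator $B_U$ is the average of the identity and a contraction. Its spectral radius $\operatorname{sp}(B_U)$ is therefore at most 1, with equality only if 1 is an eigenvalue. Define
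$$\theta_g(K)=\max_{U\subset\{1,\dots,g-1\}}\min\{\operatorname{sp}(B_U),\operatorname{sp}(B_{U\cup\{g\}})\}.$$
This is a continuous function of $K$. We say that $K$ *watches* channel $g$ if $\theta_g(K)=1$.

A *class* is a minimal nonempty set of states that cannot be left on any letter of $G$. Distinct classes are disjoint.

LEMMA 4. *The number of watched channels is at most $\sum_C\lfloor|C|/n\rfloor$, the sum being over the classes.*

PROOF. Say that a class $C$ *tracks* $U$ if there is a nowhere zero function $f:C\to V_U$ such that
$$f(s)=\rho_U(x)f(s')\quad\text{whenever } s\in C,\ x\in G,\ K_x(s,s')>0.\tag{4}$$

Suppose $\operatorname{sp}(B_U)=1$, and let $f\neq0$ be a fixed vector of $B_U$. Each $f(s)$ is an average of the vectors $\rho_U(x)f(s')$. At a state where $\|f(s)\|$ is maximal, strict convexity forces every vector having positive weight in this average to equal $f(s)$. The set of such states cannot be left on a letter of $G$. It therefore contains a class, and that class tracks $U$.

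Now fix a class $C$, and let $\mathscr U_C$ be the collection of sets it tracks, the empty set included. Choose a function $f_U$ for each. By (4), the image $\Omega$ of $C$ under $(f_U)_{U\in\mathscr U_C}$ is a $G$-invariant subset of $\bigoplus V_U$. For each $U$, the functions $\omega\mapsto\langle v,\omega_U\rangle$, with $v\in V_U$, form a copy of $\rho_U$ in $\mathbb R^\Omega$. These representations are irreducible and inequivalent, so their sum is direct. Hence
$$|C|\ge|\Omega|\ge\sum_{U\in\mathscr U_C}(n-1)^{|U|}.\tag{5}$$

Let $n\ge3$. Suppose $C$ tracks $q$ singletons and $q'$ larger sets. If it tracks $\{g\}$ and $\{g'\}$, the tensor product of the two functions shows that it tracks $\{g,g'\}$. Thus $q'\ge\binom q2\ge q-1$. Since $(n-1)^2\ge n+1$, inequality (5) gives
$$|C|\ge1+q(n-1)+q'(n+1)\ge n(q+q').$$
So $C$ tracks at most $\lfloor|C|/n\rfloor$ nonempty sets. Each watched channel is the largest element of a set tracked by some class, and the bound follows.

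Let $n=2$. The $\rho_U$ are now sign characters. Multiplying the functions in (4) shows that $\mathscr U_C$ is closed under symmetric difference. It is thus a subspace of $\mathbb F_2^m$, of dimension $d_C$, say, and (5) gives $|C|\ge2^{d_C}\ge2d_C$. If $g$ is watched, then $\{g\}$ is the symmetric difference of two tracked sets and so lies in $\sum_C\mathscr U_C$. This space has dimension at most $\sum_C\lfloor|C|/2\rfloor$. ∎

We next show that an unwatched channel has almost no effect. A small absolute bound would be useless, because a FA can exploit rare transitions. We need a bound relative to transitions that the source is certain to supply.

A *noise word* has length uniform on $\{0,\dots,N\}$ and independent letters uniform on $\Sigma$. Let $Z=EK_w$ for a noise word $w$, and let $A_k^{(L)}=EK_w$ for a $k$-word of size $L$.

LEMMA 5. *For each $\theta\in(0,1)$ there are constants $c$ and $\lambda<1$, depending only on $n,m,N,\theta$, such that $\theta_g(K)\le\theta$ implies*
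$$|A_g^{(L)}-A_0^{(L)}|\le c\lambda^LZ\quad\text{for all }L.$$

PROOF. We first note that every word $w$ over $\Sigma$ satisfies
$$K_w\le(N+1)\big((|w|+1)|\Sigma|\big)^NZ.\tag{6}$$
To see this, erase the loops from a trajectory leading from $s$ to $s'$. What remains is a path of $q<N$ steps, taken at increasing times. There are at most $|w|^q$ choices of these times. The probability of taking prescribed steps at prescribed times is at most the product of the corresponding entries of $\widehat K=\sum_{x\in\Sigma}K_x$. Hence $K_w\le\sum_{q<N}|w|^q\widehat K^q$. Since $Z=(N+1)^{-1}\sum_{q\le N}|\Sigma|^{-q}\widehat K^q$, this gives (6).

Put $D=Nn^m$. By (6), it is enough to treat $L\ge D$. Let $B$ be any matrix of order at most $D$ with $\operatorname{sp}(B)\le\theta$. It is annihilated by a polynomial $\prod_{i<D}(\zeta-\zeta_i)$ with all $|\zeta_i|\le\theta$. Reduce $\zeta^L$ modulo this polynomial by Newton's interpolation formula. The $i$th divided difference is a sum of $\binom Li$ monomials of degree $L-i$ in the roots. The absolute values of the coefficients of the $i$th Newton polynomial sum to at most $2^i$. Therefore
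$$B^L=\sum_{i<D}b_iB^i,\qquad\sum_i|b_i|\le\gamma_L:=\sum_{i<D}2^i\binom Li\theta^{L-i}.\tag{7}$$

The density of a $k$-word with respect to a free word is $\prod_i n1\{y_i=y_i^k\}$. By (2),
$$A_k^{(L)}=\sum_Un^{|U|}\,E\Big[K_w\prod_{i\in U}\langle v_1,\rho(\sigma_i)v_{y_i^k}\rangle\Big],\tag{8}$$
where $w$ is a free word. The terms with $g\notin U$ are the same for $k=0$ and $k=g$.

Consider a term with $g\in U$. Since $\theta_g(K)\le\theta$, there is a $j\in\{g-1,g\}$ for which $U'=U\cap\{1,\dots,j\}$ satisfies $\operatorname{sp}(B_{U'})\le\theta$. Here $j\ge1$, because $B_\emptyset$ is stochastic.

Write $w=w'u_jw''$, and condition on $w'$ and $w''$. Only the channels $i\le j$ are affected by $u_j$. The product in (8) thus has the form $\langle a,\rho_{U'}(u_j)a'\rangle$, where $a$ and $a'$ have norm at most 1 and do not depend on $u_j$. By (3) and (7),
$$\big|E[K_{u_j}(s,s')\langle a,\rho_{U'}(u_j)a'\rangle]\big|\le\|B_{U'}^L(s,s')\|\le\sum_{i<D}|b_i|\,EK_{u^{(i)}}(s,s'),$$
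where $u^{(i)}$ is a segment of size $i$.

Multiply on the left by $K_{w'}$ and on the right by $K_{w''}$. Each word $w'u^{(i)}w''$ has length at most $m(L+1)+1$. By (6), the term under consideration is bounded in absolute value by a constant times $(L+1)^N\gamma_LZ$. Summing over $U$ proves the lemma for any $\lambda\in(\theta,1)$. ∎

Our examples are *block sources*, that is, stationary versions of concatenations of i.i.d. nonempty words of finite mean length. Such a source is ergodic. If only finitely many blocks are possible, it is a function of a finite irreducible Markov chain, and we call it a *hidden Markov source*. A long run frequency is found by dividing the average count per block by the mean block length.

THEOREM 2. *Let $n,M\ge2$ and $0<\delta<\frac12$. There are $M$ hidden Markov sources on a finite alphabet such that*

(i) *each pair is tested with probability of error less than $\delta$ by a deterministic FA with $n$ states;*

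(ii) *every FA for the whole family with fewer than $n(M-1)$ states, randomized or not, has probability of error at least $\frac12-\delta$.*

*Consequently $\nu(n,M)=n(M-1)$.*

PROOF. Put $N=nm-1$. By Lemma 4, every system $K$ of order $N$ has an unwatched channel. These systems form a compact set, so there is a $\theta\in(0,1)$ with $\min_g\theta_g(K)\le\theta$ for all of them.

Take $c,\lambda$ from Lemma 5 and put $\eta=\delta/2$. Choose $L$ so that $\kappa=1+c\lambda^L/\eta$ satisfies $\kappa^{2N}<1+\delta$. Let $\Lambda$ bound the lengths of noise words and of free words of size $L$. Choose an integer $Q$ with $\Lambda/Q<\delta/2$.

Add a blank $\square$ to the alphabet. A block of $P_k$ consists of one word followed by $Q$ blanks. The word is a noise word with probability $\eta$, and otherwise a $k$-word of size $L$.

To test $k$ against $g$, where $k<g$, use the states $1,\dots,n$. Go to state 1 on reading $r_g$, apply $x_g$ on reading $x\in G$, and ignore all other letters. Give state 2 the label $g$ and the other states the label $k$. Under either hypothesis, this FA is correct throughout each run of blanks that does not follow a noise word. Its error is at most $\eta+\Lambda/Q<\delta$. This proves (i).

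For (ii), it suffices by Lemma 1 to consider a restarting FA, which we may take to have exactly $N$ states. Choose $g$ with $\theta_g(K)\le\theta$. The mean transition matrix of a word under $P_k$ is $W_k=(1-\eta)A_k^{(L)}+\eta Z$. Since $W_k\ge\eta Z$, Lemma 5 gives
$$\kappa^{-1}W_0\le W_g\le\kappa W_0.$$

The states at the beginnings of the blank runs form a Markov chain with matrix $K_\square^QW_k$. Because of the restarts, it has a unique invariant law $\pi_k$. Lemma 2 gives $\pi_g\le\kappa^{2N}\pi_0$.

Let $\phi(s)$ be the expected fraction of a blank run spent in states labeled $g$, starting from $s$. The frequency of correct decisions is at most $\Lambda/Q+\pi_g\phi$ under $P_g$, and at most $\Lambda/Q+1-\pi_0\phi$ under $P_0$. The sum of these two bounds is at most
$$2\Lambda/Q+\kappa^{2N}<1+2\delta.$$
One of the two frequencies of error therefore exceeds $\frac12-\delta$. The last assertion follows from this and Theorem 1. ∎

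The change at $n(M-1)$ is abrupt. For small $\delta$, the same family can be tested almost perfectly with $n(M-1)$ states, while with one state fewer the error is at least $\frac12-\delta$.

**4. Solvability of a single family.** By Theorem 1, a family whose pairs are solvable with $n$ states is solvable with $n(M-1)$ states. For i.i.d. sources, $M$ states suffice whatever $n$ may be. The next result, applied with $n-1$ in place of $n$, shows that for $n\ge3$ dependent sources may need $(n-1)(M-1)+1$ states. For $n=2$ that number is the trivial lower bound $M$.

PROPOSITION 2. *Let $n,M\ge2$. There is a family of $M$ sources on a countable alphabet in which every pair is solvable with $n+1$ states, but which is not solvable with $n(M-1)$ states.*

PROOF. Use the words of Section 3 with $N=nm$, and add letters $\#_1,\#_2,\dots$ to $\Sigma$. To form a block of $P_k$, draw $l\ge1$ with probability $2^{-l}$. Emit a noise word with probability $\eta_l=1/(l+1)$, and otherwise a $k$-word of size $l$. Then emit $\#_l$.

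To test $k$ against $g>k$, fix $l$. Take the $n$ states that follow pointer $g$, all labeled $g$, and one idle state labeled $k$. The rules at the end of a block are as follows.

- On $\#_l$, pointer state 2 passes to pointer state 1, and every other pointer state passes to the idle state.
- On $\#_l$, the idle state passes to pointer state 1 with probability $\sqrt{\eta_l}$. It is left in no other way.
- On any other letter $\#_{l'}$, every pointer state passes to pointer state 1.

The labels of successive blocks form a two-state Markov chain. In a block ending with $\#_l$, the probability of leaving label $g$ is at most $\eta_l$ under $P_g$ and at least $1-\eta_l$ under $P_k$. The error is thus at most $2\sqrt{\eta_l}$, which tends to zero as $l\to\infty$.

Suppose now that a sequence of restarting FA's with $N$ states has errors tending to zero on the whole family. Pass to a subsequence along which the labels are fixed, the matrices $(K_x)_{x\in\Sigma}$ converge to a system $K^*$, and the invariant laws at block boundaries converge to laws $\pi_k^*$.

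Every word $w$ over $\Sigma$ of length at most $N$ occurs as a noise word with positive frequency. Hence $\pi_k^*K_w^*$ is carried by states labeled $k$. In particular, all states accessible under $K^*$ from the support of $\pi_k^*$ have label $k$, and they include a class.

There are therefore at least $m+1$ classes. One of them has fewer than $n$ states, so
$$\sum_C\lfloor|C|/n\rfloor\le(N-1)/n<m.$$
By Lemma 4 and continuity, there are $g$ and $\theta\in(0,1)$ such that $\theta_g(K)\le\theta$ for all sufficiently late members of the sequence.

For these members, Lemma 5 shows that the mean transition matrices of a block under $P_0$ and $P_g$ are within the fixed factor
$$\kappa=1+\sup_lc\lambda^l(l+1)<\infty$$
of each other. Lemma 2 then gives $\pi_g^*\le\kappa^{2N}\pi_0^*$. This is impossible, since the two laws have disjoint supports. ∎

Whether a single family whose pairs are solvable with two states can require more than $M$ states is left open.

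**5. Deterministic automata.** The construction of Section 2 uses randomization to decide when to abandon one pairwise test for another. Without randomization, the worst case requires as many states as running all the pairwise tests at once.

Put $R=\binom M2$ and
$$\psi(p)=-p\log p-(1-p)\log(1-p)+p\log(n-1).$$

THEOREM 3. *Let $n,M\ge2$ and $\delta>0$. There are $M$ hidden Markov sources, each pair of which has a deterministic $n$-state test with probability of error less than $\delta$, with the following property. If a deterministic FA with $N$ states tests the family with probability of error less than $e\le1/(4n)$, then*
$$\log N\ge R\,[\log n-\psi(2ne)].\tag{9}$$
*Moreover, $\nu_{\det}(n,M)=n^R$.*

PROOF. The alphabet has three kinds of letters:

- *tables* $y=(y_\xi)\in\mathbb Z_n^R$, indexed by the pairs $\xi$ of hypotheses;
- *questions* $(\xi,a)$, with $a\in\mathbb Z_n$;
- a blank.

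A block begins with a uniform table and an independent uniform question. Its *winner* $\omega$ is the smaller member of $\xi$ if $y_\xi=a$, and the larger member otherwise. Each hypothesis $k$ wins with some probability $w_k>0$.

Put $p=(n^R)!$. Under $P_k$, the block ends with a long pause of $Qp$ blanks if $\omega=k$, and with $p$ blanks otherwise. As $Q\to\infty$, the fraction of time occupied by long pauses tends to 1.

The test for a pair $\xi$ has state set $\mathbb Z_n$. State 0 is labeled by the smaller member of $\xi$, and the other states by the larger. On a table the test goes to $y_\xi$. On a question $(\xi,a)$ it subtracts $a$. On a question about a different pair that meets $\xi$, it goes to a state labeled by the common member. It ignores all other letters. Under $P_k$ with $k\in\xi$, it is correct throughout the long pause of every block that it reads in full. Its error is thus less than $\delta$ for large $Q$.

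To prove (9), we may assume $N\le n^R$. Then $p$ blanks and $Qp$ blanks induce the same map of the states. With probability tending to 1 as $Q\to\infty$, time 0 falls in a long pause, and the remaining length of that pause is then uniform on $\{1,\dots,Qp\}$. Condition on this event. The joint law of the subsequent tables, questions, and states at block boundaries does not depend on $k$.

After the question in a block, repeated blanks lead the FA into a cycle. Let $\hat\omega$ be the label of a uniformly chosen state of this cycle. Let $\epsilon_k$ be the Cesàro limit, over blocks, of $P[\omega=k,\hat\omega\neq k]$.

The last $(Q-1)p$ steps of a long pause go around the cycle a whole number of times. The mean block length under $P_k$ is $Qpw_k(1+o(1))$. By the law of large numbers for finite Markov chains and bounded convergence, the error under $P_k$ is at least $(1-o(1))\epsilon_k/w_k$, where the $o(1)$ does not depend on the FA. Take $Q$ so large that the factor $1-o(1)$ is at least $\frac12$. Then $\sum_k\epsilon_k<2e$, so in some block $P[\hat\omega\neq\omega]<2e$.

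What remains is the usual entropy bound for random access codes [1]. Let $s$ be the state just after the table of that block. From $s$, estimate $y_\xi$ by trying all $n$ questions $(\xi,a)$ and choosing, if possible, an $a$ for which $\hat\omega$ is the smaller member of $\xi$. This succeeds whenever all $n$ answers are correct. Its probability of failure, averaged over $\xi$, is therefore at most $2ne\le\frac12$. Independence of the $y_\xi$, Fano's inequality, and concavity of $\psi$ give
$$\log N\ge I(y;s)\ge\sum_\xi I(y_\xi;s)\ge R\,[\log n-\psi(2ne)].$$

For $e$ small enough, depending only on $n$ and $M$, inequality (9) forces $N\ge n^R$. Conversely, given deterministic pairwise tests for any family, run all $R$ of them together. Announce the hypothesis favored in all of its $M-1$ comparisons, when there is one. This FA is deterministic, has at most $n^R$ states, and has probability of error less than $(M-1)\delta$. ∎
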